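# The Optimal Dimension-Free Rate of Projection-Based Constrained Consensus Under an Interior-Point Condition and Its Application in Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

Dear Editor,

This letter determines how fast agents on time-varying and unbalanced graphs can satisfy private convex constraints that they access only through projections. Suppose that the intersection of the sets contains an unknown ball of radius $r$, centered within distance $R$ of the starting point, and let $\kappa=R/r$. We design an algorithm whose constraint violation after $2K$ network-wide exchanges is $O(R/K)\exp(-K^2/(64\kappa^2))$ in every dimension, and is zero once $K>96\kappa^2$. The rate is therefore faster than geometric. In sufficiently high dimension and on worst-case graphs, no deterministic or randomized projection method improves on it, apart from the absolute constants. The algorithm needs a known bound on the time taken to reach all agents, and its messages carry up to one vector per agent. A push-sum version uses one vector per message and loses logarithmic factors. Matching bounds for Lipschitz convex optimization over a bounded intersection follow.

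Constrained consensus and optimization over networks were formulated in [2]. Reference [1] combined the push-sum method [3] with a clipped projection residual and established convergence, without a rate, for a common constraint set. Nonidentical constraints on time-varying unbalanced graphs were treated in [4], [5]. Geometric rates are known for smooth strongly convex costs with a common set [6], and optimal rates are known for nonsmooth costs without constraints [7]. With private sets, a more basic question arises even when all costs vanish: how fast can the constraints themselves be met?

The standard hypothesis for this question is that the intersection has an interior point, and the standard answer is a geometric rate [2], [8], [9]. Ignoring the dependence on the number of agents, classical projection methods reach violation $\delta$ in $O(\kappa^2\ln(R/\delta))$ iterations. Restarted acceleration [10], applied to squared distances, reduces this to $O(\kappa\ln(R/\delta))$. Perceptron-type methods terminate exactly after $O(\kappa^2)$ corrections [11], [12]. The superlinear results [13], [14] are asymptotic and rely on finite dimension or smooth boundaries. For explicitly given half-spaces, accelerated perceptrons [15], [16] terminate in $O(\kappa)$ iterations up to logarithms, and an exponent quadratic in time is implicit in their exponential potentials. They are the closest precedent for our algorithm. However, they use the slack of satisfied constraints, which a projection does not reveal.

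The main contribution of this letter is that, for $\delta\le r/2$ and large $\kappa$, the dimension-free complexity is

$$\Theta\Big(\min\big\{\kappa\sqrt{\ln(r/\delta)},\ \kappa^2\big\}\Big)$$

network-wide exchanges. To our knowledge, the upper bound $\kappa\sqrt{\ln(r/\delta)}$ and the matching lower bound are both new. The algorithm starts from the normalized residual in [1], which is multiplied there by a prescribed decaying step-size. Here normalized residuals are accumulated, and their sum is multiplied by the measured violation.

**Preliminaries:** We first describe the network and the notation.

**Graph theory:** There are $n\ge2$ agents, which operate synchronously in exact arithmetic. At step $t$, each agent computes locally and then sends messages along its outgoing edges in a digraph $\mathcal G(t)$.

*Assumption 1:* The agents know an integer $D$ such that a message relayed from any agent, starting at any step, reaches all agents within $D$ steps.

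If the union of every $H$ consecutive graphs is strongly connected, one can take $D=(n-1)H$. The push-sum version uses nonnegative column stochastic matrices $B(t)$ compatible with $\mathcal G(t)$, and the following assumption in place of Assumption 1.

*Assumption 2:* The agents know $n$ and an integer $\tau$ with the following property. For all $t$ and $l\ge1$, the product $C=B(t+l\tau-1)\cdots B(t)$ has positive entries, and

$$\Big|\ln\frac{nC_{ij}}{\sum_{j'}C_{ij'}}\Big|\le2^{-l}\quad\text{for all }i,j.$$

For uniformly jointly strongly connected graphs with the usual out-degree weights, such a $\tau$ exists by [3]. It may be exponential in $n$.

**Notations:** The norm is Euclidean, $\mathbb B(c,r)$ is a closed ball, $P_Y$ is the projection on $Y$, and $[a]_+=\max\{a,0\}$. All constants hidden in $O$, $\Omega$ and $\Theta$ below are absolute.

**Main results:** Agent $i$ holds a closed convex set $X_i\subseteq\mathbb R^p$ and a convex cost $g_i$. The problem is

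$$\min_{x\in X}\ g(x)=\frac1n\sum_{i=1}^ng_i(x),\qquad X=\bigcap_{i=1}^nX_i.\tag{1}$$

Let $d_i(x)=\operatorname{dist}(x,X_i)$, and call $d(x)=\max_id_i(x)$ the violation at $x$. Until Theorem 3 we take $g_i=0$, which is the constrained consensus problem.

*Assumption 3:* There are $c\in\mathbb R^p$ and $0<r\le R$ such that $\mathbb B(c,r)\subseteq X$ and $\|c\|\le R$. We write $\kappa=R/r$.

Each iteration starts from a point $y$ shared by all agents. Agent $i$ computes the single projection $s_i=P_{X_i}(y)$. The agents then either detect that $y\in X$ or agree on a length $m$ and a direction $u$, using one of two rules.

*Rule F (flooding):* The agents relay the points $s_i$ for $D$ steps. If all of them equal $y$, then $y\in X$. Otherwise, let $\mathbb B(\bar s,\varrho)$ be the smallest ball containing them, and set

$$m=\sqrt{\varrho^2+\|\bar s-y\|^2},\qquad u=(\bar s-y)/m.$$

This rule needs no weights, out-degrees or identifiers.

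*Rule P (push-sum):* Fix $0<\eta\le1/2$ and $q=\lceil\log_2n\rceil+1$. Starting from unit weights, the agents run push-sum for $\lceil\log_2(1/\eta)\rceil\tau$ steps on the pairs $\big(d_i(y)^q,\ d_i(y)^{q-2}(s_i-y)\big)$. During $\tau$ further steps they relay and adopt the lexicographically largest result. They then share the pair

$$A=\sum_i\pi_id_i(y)^q,\qquad V=\sum_i\pi_id_i(y)^{q-2}(s_i-y)$$

for some probability vector $\pi$ with $|\ln(n\pi_i)|\le\eta$. This vector may change from call to call. If $A=0$, then $y\in X$. Otherwise, set

$$m=A^{1/q}/\sqrt q,\qquad u=A^{1/q-1}V/\sqrt q.$$

Each message contains one vector and at most two scalars.

*Lemma 1:* Let Assumption 3 hold. For Rule F, put $\phi=d$, $\Lambda=\sqrt2$ and $\eta=0$. For Rule P, put

$$\phi=\frac{e^{\eta/q}}{\sqrt q}\Big(\frac1n\sum_id_i^q\Big)^{1/q},\qquad\Lambda=2\sqrt q.$$

Then $\phi$ is convex and $d/\Lambda\le\phi\le d$. For $y\notin X$, we have $m>0$, $\|u\|\le1$, and

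$$m-\langle u,x-y\rangle\le\phi(x)\quad\text{for all }x,\tag{2a}$$

$$\phi(y+mu)\le e^\eta m\sqrt{1-\|u\|^2},\tag{2b}$$

$$\langle u,c-y\rangle\ge m+r/\Lambda.\tag{2c}$$

*Proof 1:* The function $\phi$ is a monotone norm of nonnegative convex functions, so it is convex. Its comparison with $d$ follows from $n^{1/q}\le2$ and $e^{\eta/q}\le\sqrt q$.

Every $z\in X_i$ satisfies $\langle s_i-y,z-s_i\rangle\ge0$. Applying this to $z=P_{X_i}(x)$, and then to the points of $\mathbb B(c,r)$, gives

$$\begin{aligned}\langle s_i-y,x-y\rangle&\ge d_i(y)^2-d_i(y)d_i(x),\\ \langle s_i-y,c-y\rangle&\ge d_i(y)^2+r\,d_i(y).\end{aligned}\tag{3}$$

Consider Rule F. The center of the smallest enclosing ball is a convex combination $\bar s=\sum_i\lambda_is_i$ of points with $\|s_i-\bar s\|=\varrho$. Hence $\sum_i\lambda_id_i(y)^2=m^2$. Since $d_i(y)\le\varrho+\|\bar s-y\|\le\sqrt2m$, we have $m>0$ and

$$m/\sqrt2\le\sum_i\lambda_id_i(y)\le m.$$

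Averaging (3) with the weights $\lambda_i$ and dividing by $m$ proves (2a) and (2c). The definition gives $\|u\|\le1$, and $d(\bar s)\le\varrho=m\sqrt{1-\|u\|^2}$ is (2b).

Consider Rule P, and let $\psi=(\sum_i\pi_id_i^q)^{1/q}$. This function is convex and 1-Lipschitz. The bounds on $\pi$ give

$$\psi\ge d/2,\qquad \psi/\sqrt q\le\phi\le e^\eta\psi/\sqrt q.$$

Moreover, $m=\psi(y)/\sqrt q$ and $u=-\nabla\psi(y)/\sqrt q$. Thus $m>0$, $\|u\|\le1$, and (2a) follows from convexity. By (3),

$$\sqrt q\,\langle u,c-y\rangle\ge\psi(y)+r\,\frac{\sum_i\pi_id_i(y)^{q-1}}{\psi(y)^{q-1}}\ge\psi(y)+r\frac{\psi(y)}{d(y)},$$

which proves (2c).

For (2b), let $\Sigma(h)=\sum_i\pi_i\|y+h-s_i\|^q$. Then $\psi(y+h)^2\le\Sigma(h)^{2/q}$, with equal values and gradients at $h=0$. If all $s_i$ coincide, then $\Sigma^{2/q}$ has Hessian $2I$. Otherwise $\Sigma>0$ everywhere, and the concavity of $a\mapsto a^{2/q}$ and Jensen's inequality bound this Hessian above by

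$$2(q-1)\Sigma^{2/q-1}\sum_i\pi_i\|y+h-s_i\|^{q-2}\,I\preceq2(q-1)I.$$

Consequently, for all $y$ and $h$,

$$\psi(y+h)^2\le\psi(y)^2+\langle\nabla(\psi^2)(y),h\rangle+q\|h\|^2.\tag{4}$$

Taking $h=mu$ gives $\psi(y+mu)^2\le\psi(y)^2(1-\|u\|^2)$, and (2b) follows. ■

We can now state the algorithm. Fix an integer $K\ge1$, and take $\eta=1/(2K)$ if Rule P is used. There are two stages, each with iterations $k=0,\dots,K-1$. In each iteration the agents form a point $y_k$. If $y_k\in X$, they stop and output it. Otherwise, they obtain $(m_k,u_k)$ at $y_k$ and set

$$x_{k+1}=y_k+m_ku_k,\qquad\sigma_{k+1}=e^\eta m_k\sqrt{1-\|u_k\|^2}.\tag{5a}$$

By (2b), $\phi(x_{k+1})\le\sigma_{k+1}$. Stage I is an accelerated method of Nesterov's type [17]:

$$y_k=x_k+\frac{k-1}{k+1}(x_k-x_{k-1}),\qquad x_{-1}=x_0=0.\tag{5b}$$

Stage II takes the last pair $(x_K,\sigma_K)$ of Stage I as its initial pair $(x_0,\sigma_0)$, and uses

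$$y_k=x_k+\sigma_kv_k,\qquad v_{k+1}=v_k+u_k,\qquad v_0=0.\tag{5c}$$

If the algorithm has not stopped earlier, its output $\hat x$ is the last point $x_K$ of Stage II. It does not use $c$, $r$ or $R$.

*Lemma 2:* Under Assumption 3, if Stage I does not stop, it ends with $\sigma_K\le2R/K$ and $\|x_K-c\|\le2R$.

*Proof 2:* Put $z_k=kx_k-(k-1)x_{k-1}$ and $\mu=(k+1)m_k$. Then $(k+1)y_k=kx_k+z_k$ and $z_{k+1}=z_k+\mu u_k$. Adding (2a) at $c$ to $k$ times (2a) at $x_k$ gives

$$\mu+\langle u_k,z_k-c\rangle\le k\sigma_k,$$

where $k\sigma_k$ is read as zero for $k=0$. Therefore,

$$\begin{aligned}\|z_{k+1}-c\|^2&\le\|z_k-c\|^2+2\mu k\sigma_k-2\mu^2+\mu^2\|u_k\|^2\\&\le\|z_k-c\|^2+k^2\sigma_k^2-\mu^2(1-\|u_k\|^2).\end{aligned}$$

Thus $E_k=k^2\sigma_k^2+\|z_k-c\|^2$ satisfies $E_{k+1}\le e^{2\eta}E_k$. Since $E_0\le R^2$, we have $E_k\le4R^2$ for $k\le K$. Both claims follow, because $x_K$ is the mean of $z_1,\dots,z_K$. ■

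The next lemma is the source of the faster rate. The violation is exponentially small in $\|v_k\|^2$, while the interior ball forces $\|v_k\|$ to grow linearly.

*Lemma 3:* Let Assumption 3 hold. Run Stage II with $\eta\le1/(2K)$ from any pair with $\sigma_0\ge\phi(x_0)$. For every index $k\le K$ that is reached,

$$\sigma_k\le2\sigma_0e^{-\|v_k\|^2/2},\qquad\|v_k\|^2\le3k.\tag{6}$$

If also $\sigma_0\le r/(4\Lambda)$ and $\|x_0-c\|\le2R$, then

$$\|v_k\|\ge\frac{k}{4\Lambda\kappa},\qquad\|\hat x-x_0\|\le50\Lambda\kappa\sigma_0.\tag{7}$$

*Proof 3:* Consider an iteration that does not stop, and write $\gamma_k=\langle u_k,v_k\rangle$. Inequality (2a) at $x_k$ gives

$$0<m_k\le\sigma_k(1-\gamma_k).\tag{8}$$

Hence $\gamma_k<1$, and $\|v_{k+1}\|^2-\|v_k\|^2=2\gamma_k+\|u_k\|^2\le3$. Using $1-a\le e^{-a}$ twice, we also obtain

$$\begin{aligned}\sigma_{k+1}&\le e^\eta\sigma_k(1-\gamma_k)\sqrt{1-\|u_k\|^2}\\&\le e^\eta\sigma_k\exp\Big(-\frac{\|v_{k+1}\|^2-\|v_k\|^2}{2}\Big).\end{aligned}$$

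These inequalities telescope to (6), since $e^{\eta K}<2$.

For (7), put $\rho=r/\Lambda$ and $W_k=\langle v_k,c-x_k\rangle$. Since $(a+1/4)e^{-a/2}\le2e^{-7/8}<1$ for $a\ge0$, (6) yields

$$\sigma_k\big(\|v_k\|^2+1/4\big)\le2\sigma_0\le\rho/2.\tag{9}$$

By (8), $m_k\gamma_k\le\sigma_k/4$. Together with (2c) and (9), this gives

$$\begin{aligned}W_{k+1}-W_k&=\langle u_k,c-y_k\rangle-m_k\|u_k\|^2-\sigma_k\|v_k\|^2-m_k\gamma_k\\&\ge\rho/2.\end{aligned}$$

Thus $W_k\ge k\rho/2$. In particular, $\sigma_k\|v_k\|^2\le2W_k$, by (9) if $k\ge1$ and trivially if $k=0$. It follows that

$$\|y_k-c\|^2=\|x_k-c\|^2-2\sigma_kW_k+\sigma_k^2\|v_k\|^2\le\|x_k-c\|^2.$$

By (2c), we also have

$$\|x_{k+1}-c\|^2\le\|y_k-c\|^2-2m_k(m_k+\rho)+m_k^2\le\|y_k-c\|^2.$$

Hence $\|x_k-c\|\le2R$ throughout, and $\|v_k\|\ge W_k/(2R)\ge k/(4\Lambda\kappa)$.

Finally, (8) shows that iteration $k$ moves the point by at most $\sigma_k(1+2\|v_k\|)$. The same bound holds for an iteration that stops at $y_k$. Since $(1+2a)e^{-a^2/4}\le3$, the total movement is at most

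$$6\sigma_0\sum_{k\ge0}e^{-k^2/(8\Lambda\kappa)^2}\le6\sigma_0(1+7.1\Lambda\kappa)\le50\Lambda\kappa\sigma_0.\qquad■$$

*Theorem 1:* Under Assumption 3, algorithm (5) gives all agents the same point $\hat x$, and

$$d(\hat x)\le\frac{30\Lambda R}{K}\exp\Big(-\frac{K^2}{32\Lambda^2\kappa^2}\Big).\tag{10}$$

If $K>48\Lambda^2\kappa^2$, then $\hat x\in X$. Each agent computes at most $2K$ projections.

1. With Rule F and Assumption 1, $\Lambda^2=2$ and the algorithm takes at most $2KD$ steps.
2. With Rule P and Assumption 2, $\Lambda^2=4(\lceil\log_2n\rceil+1)$ and it takes $O(\tau K\log(2K))$ steps.

*Proof 4:* An early stop gives $\hat x\in X$, so suppose that none occurs. Lemma 2 and (6) give

$$d(\hat x)\le(4\Lambda R/K)e^{-\|v_K\|^2/2}.$$

If $K<8\Lambda\kappa$, the exponential in (10) exceeds $e^{-2}$, and (10) follows from $4e^2<30$.

If $K\ge8\Lambda\kappa$, Lemma 2 supplies the additional hypotheses of Lemma 3, and (10) follows from (7). In this case (6) and (7) also give $K^2/(16\Lambda^2\kappa^2)\le3K$. The algorithm must therefore stop early when $K>48\Lambda^2\kappa^2$. ■

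*Remark 1:* The last argument is Novikoff's perceptron argument [11]. The new ingredient is the first inequality in (6), which makes the same linear growth of $v_k$ useful long before termination. If no horizon is given, running (5) with $K=1,2,4,\dots$ changes only the constants.

We now show that (10) is optimal. A *projection method* is any measurable, possibly randomized, distributed algorithm in which agent $i$ accesses its set only by evaluating $P_{X_i}$, at most $Q$ times per step. The integer $Q$ is arbitrary. Memory, other computation and message sizes are unrestricted. The agents may know $r$, $R$ and the whole graph sequence.

Cut time into consecutive windows of $\Delta$ steps. Call the graph sequence *$\Delta$-separating* if nothing that agent 1 or agent 2 computes in a window can affect the other's computations in that window. A fixed graph is $\Delta$-separating if both directed distances between these agents are at least $\Delta$. Another example is the sequence that is complete at the last step of each window and has no links otherwise. It satisfies Assumptions 1 and 2 with $D=\tau=\Delta$.

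*Theorem 2:* Let $0<r\le R$, let $K$ be an integer with $1\le K\le\kappa^2/256$, and let the graph sequence be $\Delta$-separating. Let $p$ be sufficiently large in terms of $K,Q,\Delta$ and $\kappa$. For every projection method and any prescribed agent, there are sets satisfying Assumption 3, with $X\subseteq\mathbb B(0,R)$, such that the agent's output after $K\Delta$ steps obeys

$$d(\hat x)>\frac14\max\Big\{r,\frac{R}{16K}\Big\}\,2^{-256K^2/\kappa^2}\tag{11}$$

with probability at least $1/2$. For deterministic methods, $p>2K(Q\Delta+1)$ suffices.

The proof uses a chain split between two distant agents [18], [19], hidden by a random rotation with flat regions [20]. Its new feature is that each block of the chain has a tolerance proportional to the last coordinate of the preceding block.

*Proof 5:* *The sets.* Put

$$M=\Big\lceil\frac{256K^2}{\kappa^2}\Big\rceil,\quad N=\Big\lceil\frac{K+1}{M}\Big\rceil,\quad T=MN,\quad r'=\frac{R}{8N\sqrt M}.$$

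Since $M\le K$, we have $K<T\le2K$. Hence

$$r'\ge\frac{R\sqrt M}{16K}\ge\max\Big\{r,\frac R{16K}\Big\}.$$

Let $h=7r'\sqrt N$ and $\zeta=r'2^{-M}/(3\sqrt N)$. For orthonormal vectors $a_1,\dots,a_T$, define $\xi_0(x)=h$ and, for $1\le j\le T$,

$$\xi_j(x)=\langle a_j,x\rangle,\qquad\omega_j(x)=[\xi_{j-1}(x)-\xi_j(x)-2\zeta]_+.$$

For $i=1,2$, let $X_i$ consist of the points of $\mathbb B(0,R)$ that satisfy

$$\Bigg(\sum_{\substack{bN<j\le(b+1)N\\ j\equiv i\ (\mathrm{mod}\ 2)}}\omega_j(x)^2\Bigg)^{1/2}\le\frac{\xi_{bN}(x)+\zeta}{4\sqrt N},\quad b=0,\dots,M-1.\tag{12}$$

Let $X_i=\mathbb R^p$ for $i>2$. These sets are closed and convex. Terms of equal parity involve disjoint coordinates, so the left side of (12) is $\sqrt2$-Lipschitz. The difference of the two sides is therefore 2-Lipschitz.

The point $c=h\sum_ja_j$ has norm $7R/8$, and $r'\le R/8$. On $\mathbb B(c,r')$, the left side of (12) is at most $\sqrt2r'$ and the right side is at least $3r'/2$. Thus Assumption 3 holds.

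*The violation.* For any $x$, the left side of (12) exceeds the right side by at most $2d(x)$. Summing over a block and applying the Cauchy–Schwarz inequality to each parity gives

$$\xi_{bN}-\xi_{(b+1)N}-2N\zeta\le\sum_{j=bN+1}^{(b+1)N}\omega_j\le\frac{\xi_{bN}+\zeta}{2}+4\sqrt N\,d(x).$$

Iterating over the $M$ blocks yields

$$\xi_T(x)\ge2^{-M}h-(4N+1)\zeta-8\sqrt N\,d(x).$$

If $\xi_T(x)\le\zeta$, then $(4N+2)\zeta\le2r'\sqrt N\,2^{-M}$ gives $d(x)\ge\frac58r'2^{-M}$. This exceeds the right side of (11). So does $d(x)$ when $\|x\|>2R$. It remains to show that the output falls into one of these two cases.

*Relaxed sets.* For $i\in\{1,2\}$ and $\ell\ge0$ with $\ell\equiv i\pmod2$, define $X_i^\ell$ from (12) by replacing $\omega_j$ with zero for $j>\ell$ and deleting the inequalities with $bN>\ell$. Then $X_i\subseteq X_i^\ell\subseteq\mathbb B(0,R)$, and $X_i^\ell$ depends only on $a_1,\dots,a_\ell$. Moreover,

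$$x\in X_i^\ell\ \text{ and }\ |\xi_j(x)|\le\zeta\text{ for all }j>\ell\quad\Longrightarrow\quad x\in X_i.\tag{13}$$

Indeed, each removed term of parity $i$ has $j\ge\ell+2$ and therefore vanishes. Each deleted inequality then has a zero left side and a nonnegative right side.

*The run.* Draw the orthonormal system uniformly at random, independently of the method's random seed. Consider an auxiliary run with modified answers. In window $k=1,\dots,K$, the agent $i\in\{1,2\}$ with $i\equiv k\pmod 2$ receives projections on $X_i^k$. The other agent $i'$ receives projections on $X_{i'}^{k-1}$.

By induction, all states at the end of window $k$ are functions of the seed and $a_1,\dots,a_k$. By separation, the queries of $i'$ in that window use only the seed and $a_1,\dots,a_{k-1}$. Hence every answer obtained from a set $X_i^\ell$ is a function of the seed and $a_1,\dots,a_\ell$. The output is a function of the seed and $a_1,\dots,a_K$.

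Conditionally on the seed and $a_1,\dots,a_\ell$, each $a_j$ with $j>\ell$ is uniform on the unit sphere of a subspace of dimension at least $p-T$. For a point $x$ determined by these data with $\|x\|\le2R$, concentration on the sphere gives

$$\Pr\{|\xi_j(x)|>\zeta\}\le2\exp\Big(-\frac{(p-T)\zeta^2}{8R^2}\Big).$$

Agents 1 and 2 receive at most $2KQ\Delta$ answers. For large $p$, a union bound shows that the following both hold with probability at least $1/2$: every answer satisfies the hypothesis of (13), and the output has $\|\hat x\|>2R$ or $\xi_T(\hat x)\le\zeta$.

A projection on $X_i^\ell$ that belongs to $X_i$ is also the projection on $X_i$. On this event, the auxiliary run therefore coincides with the true run, and (11) holds. Averaging over the orthonormal system gives a fixed instance with the same guarantee.

For a deterministic method, choose the vectors successively. Take $a_j$ orthogonal to its predecessors and to all answers from sets $X_i^\ell$ with $\ell<j$, which are already determined. Take $a_T$ orthogonal to the output as well. This imposes at most $2K(Q\Delta+1)$ linear conditions on each vector. ■

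*Remark 2:* Theorem 2 concerns access by projections, and richer access can help. If the agents know $r$ and can project on the eroded sets $\{x:\mathbb B(x,r/2)\subseteq X_i\}$, then Stage I with Rule F, applied to those sets, finds a point of $X$ in $O(\kappa)$ iterations.

We return to problem (1), whose optimal value is denoted by $g^*$.

*Assumption 4:* The set $X$ lies in $\mathbb B(0,R)$. Each $g_i$ is convex and $G$-Lipschitz on $\mathbb R^p$, and agent $i$ can evaluate its proximal maps. The agents know $G$, $R$ and $r$.

We use the classical error bound of [8], see also [2]. For any $x$, the point $x'=(rx+d(x)c)/(r+d(x))$ is a convex combination of $P_{X_i}(x)$ and a point of $\mathbb B(c,r)$, for each $i$. Thus $x'\in X$. Since $x-x'=(d(x)/r)(x'-c)$, Assumption 4 gives

$$g(x)\ge g^*-2G\kappa\,d(x).\tag{14}$$

A violation of at most $r\varepsilon/(GR)$ therefore prevents the cost from falling more than $2\varepsilon$ below $g^*$. This is the range considered next.

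*Theorem 3:* Let Assumptions 3 and 4 hold, and let $0<\varepsilon\le GR$ and $0\le\delta\le r\varepsilon/(GR)$. Put

$$K^*=\frac{\kappa GR}{\varepsilon}+\min\big\{\kappa\sqrt{\ln(r/\delta)},\ \kappa^2\big\},$$

where the minimum is $\kappa^2$ if $\delta=0$. Consider the task of finding a common point with $g(\hat x)\le g^*+\varepsilon$ and $d(\hat x)\le\delta$.

1. Under Assumption 1, agents with identifiers can solve it in $O(DK^*)$ steps with $O(n)$ vectors per message.
2. Under Assumption 2, it can be solved in $O(\tau K^*\log n\,\log(nK^*))$ steps with $O(1)$ vectors per message.
3. Let $\kappa\ge320$ and let the graph sequence be $\Delta$-separating. In sufficiently high dimension, every projection method that succeeds with probability above $1/2$ on all instances needs $\Omega(\Delta K^*)$ steps. This holds even for linear costs known to all agents.

*Proof 6:* *Upper bounds.* We replace Stage I by a standard accelerated penalty method [17] and keep Stage II. Set

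$$\varepsilon'=\varepsilon/251,\qquad\lambda=\varepsilon'/G^2,\qquad L=(G\Lambda\kappa)^2/\varepsilon'.$$

Let $\tilde g_i(x)=\min_z\{g_i(z)+\|z-x\|^2/(2\lambda)\}$, and let $\tilde g$ be the mean of these Moreau envelopes. Then $g-\varepsilon'/2\le\tilde g\le g$. Each $\nabla\tilde g_i$ is obtained from one proximal evaluation and is Lipschitz with constant $1/\lambda\le L$. Define $F=\tilde g+L\phi^2/2$.

From any shared $y$, the agents can compute a shared $y^+\in\mathbb B(0,R)$ such that

$$F(y^+)\le F(x)+L\|y-x\|^2-L\|y^+-x\|^2+\nu\tag{15}$$

for all $x\in\mathbb B(0,R)$, with an error $\nu$ that depends on the rule.

With flooding, $F$ is the maximum of the convex $2L$-smooth functions $\tilde g+Ld_i^2/2$. Let $y^+$ minimize, over the ball, the maximum of their linearizations at $y$ plus $L\|\cdot-y\|^2$. Strong convexity of this model gives (15) with $\nu=0$.

With push-sum, append $\nabla\tilde g_i(y)$ to the data of Rule P. The agents obtain the exact gradient at $y$ of

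$$F_\pi=\sum_i\pi_i\tilde g_i+\frac{L\psi^2}{2q}.$$

By (4), a projected gradient step of size $1/(2L)$ satisfies (15) for $F_\pi$ without error. On the ball, $F_\pi-F$ differs from a constant by $O(\eta LR^2)$, because $\phi\le2R$ and $G\le LR$. Hence (15) holds for $F$ with $\nu=O(\eta LR^2)$.

Starting from $x_0=z_0=0$, with $\theta_k=2/(k+2)$, iterate

$$y_k=(1-\theta_k)x_k+\theta_kz_k,\quad x_{k+1}=y_k^+,\quad z_{k+1}=z_k+\frac{x_{k+1}-y_k}{\theta_k}.$$

Let $x^\circ$ minimize $F$ on the ball, and put $f_k=F(x_k)-F(x^\circ)\ge0$. Applying (15) at $(1-\theta_k)x_k+\theta_kx^\circ$ gives

$$\frac{f_{k+1}}{\theta_k^2}+L\|z_{k+1}-x^\circ\|^2\le\frac{(1-\theta_k)f_k+\nu}{\theta_k^2}+L\|z_k-x^\circ\|^2.$$

Since $\theta_0=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$, summation yields $f_J\le4LR^2/J^2+J\nu$. If $\eta\le J^{-3}$, then $J=O(\Lambda\kappa GR/\varepsilon)$ iterations make $f_J\le\varepsilon'/2$. As $F(x^\circ)\le g^*$, we obtain

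$$g(x_J)+L\phi(x_J)^2/2\le g^*+\varepsilon'.$$

By (14), the number $a=G\Lambda\kappa\phi(x_J)/\varepsilon'$ satisfies $a^2/2\le1+2a$, so $a<5$. We may therefore start Stage II from $x_J$ with

$$\sigma_0=\frac{5\varepsilon'}{G\Lambda\kappa}\le\frac r{4\Lambda}.$$

All hypotheses of Lemma 3 hold if Rule P uses $\eta=\min\{J^{-3},1/(2K)\}$ in both stages. By (7), Stage II increases the cost by at most $250\varepsilon'$, so $g(\hat x)\le g^*+\varepsilon$. By (6) and (7), it achieves $d(\hat x)\le\delta$ with

$$K=O\big(1+\min\{\Lambda\kappa\sqrt{\ln(r/\delta)},\ \Lambda^2\kappa^2\}\big).$$

Thus $J+K=O(\Lambda^2K^*)$. Multiplying by the number of steps per call proves statements 1 and 2.

*Lower bound.* Suppose that a method succeeds within $K$ windows. Modify the construction of Theorem 2 by taking

$$M=1,\qquad N=T=K+1,\qquad h=\frac R{2\sqrt N},\qquad\zeta=\frac h{6N}.$$

Fix a public unit vector $a_0$, and draw the other vectors in its orthogonal complement. Let $g_i(x)=G\langle a_0,x\rangle$, and replace the right side of (12) by $8\langle a_0,x\rangle/\kappa$.

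Then $g^*=0$, attained at $h\sum_{j\ge1}a_j$. The ball of radius $r$ around $h\sum_{j\ge1}a_j+(R/4)a_0$ lies in $\mathbb B(0,R)$. On this ball the new right side is at least $3r/2$, so the ball lies in $X$. The difference of the two sides of (12) is still 2-Lipschitz, and (13) still holds.

The argument for the run in Theorem 2 now shows that some successful output has $\xi_T(\hat x)\le\zeta$. At this output, each left side of (12) is at most $8\varepsilon/(G\kappa)+2\delta\le10\varepsilon/(G\kappa)$. Hence

$$\frac h2\le h-(2N+1)\zeta\le\sum_j\omega_j(\hat x)\le\frac{20\sqrt N\,\varepsilon}{G\kappa},$$

which gives $K+1\ge\kappa GR/(80\varepsilon)\ge4$. In particular, $K=\Omega(\kappa)$.

Next apply Theorem 2 with zero costs. Either $K>\kappa^2/256$, or $\delta>(r/4)2^{-256K^2/\kappa^2}$. In the second case,

$$\kappa^2\log_2(r/\delta)<256K^2+2\kappa^2=O(K^2).$$

Together these bounds give $K=\Omega(K^*)$. Since $K\ge3$, rounding the running time up to whole windows costs only a constant factor. ■

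**Illustrative example:** Stage II can be solved in closed form for two agents with the half-planes

$$X_{1,2}=\{x\in\mathbb R^2:\ \alpha x^1\pm\sqrt{1-\alpha^2}\,x^2\ge0\},\qquad\alpha=1/\kappa<1.$$

At $y=(-\ell,0)$ with $\ell>0$, Rule F returns $m=\alpha\ell$ and $u=(\alpha,0)$. Averaging the two projections multiplies the violation by $1-\alpha^2$ per iteration. Start Stage II instead from $x_0=(-\ell_0,0)$ and $\sigma_0=\alpha\ell_0/\sqrt{1-\alpha^2}$. Until it stops, $x_k=(-\ell_k,0)$ with

$$\ell_{k+1}=(1-\alpha^2)\Big(1-\frac{k\alpha^2}{\sqrt{1-\alpha^2}}\Big)\ell_k,$$

so $\ell_k\le\ell_0e^{-k(k+1)\alpha^2/2}$. For $\kappa=100$, reducing the violation by a factor of $10^{12}$ takes more than 276,000 averaging iterations, but at most 743 iterations of Stage II.

**Conclusion:** Under the interior-point condition, the optimal dimension-free violation of projection-based constrained consensus after $K$ exchanges is $(R/K)\exp(-\Theta(K^2/\kappa^2))$ up to constant factors. Exact feasibility becomes possible at $K=\Theta(\kappa^2)$. The same algorithm yields the optimal worst-case number of steps for Lipschitz convex optimization with private sets, in the range stated in Theorem 3. Whether the logarithmic losses of the push-sum version can be removed with $O(1)$ vectors per message remains open.
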